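\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nd}{n_{\mathrm{DR}}}
\newcommand{\nt}{n_{\mathrm{TR}}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Uniformly Doubly Robust Estimands for a Binary Treatment Are Exactly Those Estimable in a Preference Trial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted average treatment effect (WATE) compares two treatments in a population described by a target function. Tao and Fu gave a doubly robust estimator when this function is linear in the propensity score. We determine which estimands have a doubly robust estimator at all. We consider a binary treatment under strict overlap, and require a guarantee that is uniform over all data distributions and all working models. With no restriction on the form of the estimand or the estimator, we prove that such an estimator exists if and only if the estimand can be estimated uniformly, without models, in a trial that records the treatment each patient would have received and then randomizes. Up to constant factors in accuracy, overlap and sample size, double robustness needs no more patients than the trial, and the trial needs at most the square of the number that double robustness needs. The exponent two is sharp. It follows that the linearity condition of Tao and Fu is necessary, even if the target function may depend on the distribution of the propensity score. For every continuous target function and a bounded outcome, we also find the minimax rate for the WATE given $L_2$ error bounds on the two working models.
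\end{abstract}

\section{Introduction}

A treatment effect always refers to some population. The average treatment effect (ATE) refers to the population that was sampled, and the effects for the treated (ATT) and for the controls (ATC) refer to the patients who currently take one of the two treatments. All three are weighted average treatment effects (WATEs) \cite{hirano}, in which the covariate distribution is tilted by a target function $h$ of the propensity score. Other target functions favor patients who could plausibly receive either treatment. Examples are trimming \cite{crump}, matching weights \cite{ligreene}, and the overlap weights that define the ATO \cite{li}.

An estimator is doubly robust if it works when either the propensity score model or the outcome model is correct. Tao and Fu \cite{taofu} constructed one for every $h$ that is linear in the propensity score, and observed that their augmented estimator of the ATO lacks the property. Wang, Liu and Yang \cite{wang} list the common nonlinear targets as not doubly robust, and give sufficient rate conditions when $h$ has a Lipschitz derivative. The failure of one estimator does not exclude others, however, and it does not explain what is special about the linear case.

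The general question of which estimands have a doubly robust estimator goes back to Robins and Rotnitzky \cite{rr}. Augmented inverse probability weighting (AIPW) gives sufficient conditions \cite{rrz,vdlr}, and has been extended to $U$-statistics \cite{mao}. The known characterizations concern doubly robust estimating functions \cite{ceinr,ying} or the form of the bias of a one-step estimator \cite{rsr}. They do not cover arbitrary estimators or estimands without an influence function. Lower bounds for all estimators are known for particular families of estimands, from the work of Robins and Ritov \cite{ritov} and from the structure-agnostic theory \cite{bkw,jin}, which treats the fitted models as black boxes. We know of no necessary and sufficient condition that covers all estimands and all estimators.

Here we give such a condition for a binary treatment under strict overlap, when the guarantee is uniform over data distributions and working models. An estimand is doubly robust exactly when it can be estimated without models in a \emph{preference trial}, which records the treatment a patient would have received and then randomizes \cite{torgerson,knox}. The main contribution is necessity: any doubly robust estimator can be converted into an estimator for the trial. This explains the linear case, since the trial shows one treatment decision per patient, and one decision is informative about linear functions of the propensity score only. For a WATE with any continuous $h$, we then determine up to constants how the minimax error depends on the errors of the two models.

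Section 2 defines the problem and states the characterization. Section 3 treats the WATE, and Section 4 applies the results to common estimands. Section 5 discusses their limits. The proofs are in the Appendix.

\section{Double robustness of a general estimand}

\subsection{Definition and identifiability}

We observe $n$ independent copies of $(X,A,Y)$, where $A\in\{0,1\}$ is the treatment, and the covariates $X$ and the outcome $Y$ take values in Borel subsets $\mathcal X$ and $\mathcal Y$ of Euclidean spaces. Write their law as $P=(F,\pi,Q)$. Here $F$ is the law of $X$, $\pi(x)=\Pr(A=1\mid X=x)$, and $Q_a(\cdot\mid x)$ is the law of $Y$ given $A=a$ and $X=x$. Put $\pi_1=\pi$ and $\pi_0=1-\pi$. Under consistency and ignorability, $Q_a$ is the conditional law of the counterfactual outcome $Y(a)$.

Let $\cP_\eta$ be the set of all laws with $\eta\le\pi\le1-\eta$. The covariate law is unrestricted, and may be discrete. An \emph{estimand} is any real function $\psi$ on $\bigcup_{\eta>0}\cP_\eta$.

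The \emph{working models} are a function $\pi^*:\mathcal X\to[\eta,1-\eta]$ and a conditional law $Q^*$, for example fits from a separate sample. An estimator may use the data, the working models and auxiliary randomization. We assume that it is jointly measurable when the working models are indexed measurably by a Euclidean parameter. Let $\nd(r,\eta)$ be the least $n\ge1$ for which some estimator satisfies
\begin{equation}\label{acc}
\Pr\{|\hat\psi-\psi(P)|>r\}\le 1/20
\end{equation}
for all $P\in\cP_\eta$ and all working models such that $\pi^*=\pi$ almost surely or $Q^*=Q$ almost surely. We call $\psi$ \emph{uniformly doubly robust} if $\nd(r,\eta)<\infty$ for all $r,\eta>0$. For bounded outcomes, the usual estimators of the ATE, ATT and ATC meet this requirement.

When $\mathcal Y=[0,1]$, write $m_a(x)$ for the mean of $Q_a(\cdot\mid x)$. If $\psi$ depends on $Q$ only through $m_0$ and $m_1$, a model for $Q$ is equivalent to a conditional mean model, because $Y$ can be replaced by a Bernoulli variable with mean $Y$.

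In the preference trial we observe independent copies of $(X,A,Z,Y)$, generated as
\[
X\sim F,\quad A\sim\mathrm{Bernoulli}\{\pi(X)\},\quad Z\sim\mathrm{Bernoulli}(1/2),\quad Y\sim Q_Z(\cdot\mid X),
\]
each conditionally on the preceding variables. Thus $A$ is recorded but $Z$ is administered. Denote this law by $W_P$. Let $\nt(r,\eta)$ be the least $n\ge1$ for which some estimator based on $n$ trial patients, and on no working model, satisfies \eqref{acc} for all $P\in\cP_\eta$. We call $\psi$ \emph{trial estimable} if $\nt(r,\eta)<\infty$ for all $r,\eta>0$.

\subsection{Estimation with one correctly specified model}

Either model allows us to imitate the trial. If $Q$ is known we can simulate outcomes, and if $\pi$ is known we can balance the arms by rejection sampling \cite{zla}. The converse is less apparent, because an estimator that knows $\pi$ or $Q$ may use the whole function, and the trial reveals neither.

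\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every estimand $\psi$, every $r>0$ and every $\eta\in(0,1/4]$,
\begin{align}
\nd(3r,\eta)&\le (C/\eta)\,\nt(r,\eta),\label{suff}\\
\nt(9r,2\eta)&\le (C/\eta)\,\nd(r,\eta)^2.\label{nec}
\end{align}
In particular, $\psi$ is uniformly doubly robust if and only if it is trial estimable.
\end{theorem}

The proof of \eqref{nec} uses each half of double robustness once. We form an artificial population from the trial patients, and give each of them an extreme propensity score with the correct conditional mean. This population has the true outcome law, and a small sample from it looks like a sample from $P$. Robustness to the propensity score therefore forces $\psi$ to have nearly the same value in both populations. But the artificial propensity score is known, so robustness to the outcome model lets us estimate that value. The resampling step adapts a device that Barber \cite{barber} used for lower bounds in distribution-free inference.

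The square in \eqref{nec} cannot be replaced by a smaller power.

\begin{prop}\label{sharp}
Let $\eta\le1/8$, $\mathcal X=\{1,\dots,d\}$ and $\mathcal Y=\{0,1\}$. For all large $d$ there is an estimand with $\nt(1/3,2\eta)>d/10$ and $\nd(r,\eta)\le C_r\sqrt d$ for every $r>0$, where $C_r$ depends only on $r$.
\end{prop}

\subsection{Estimation with two misspecified models}

The bias of the AIPW estimator of the ATE is a product of two errors. A version of this property holds for every uniformly doubly robust estimand. With $\|\cdot\|_{\mathrm{TV}}$ denoting the total mass of a signed measure, define
\[
\beta=E\Big\{|\pi(X)-\pi^*(X)|\max_z\|Q_z(\cdot\mid X)-Q^*_z(\cdot\mid X)\|_{\mathrm{TV}}\Big\}.
\]
For a bounded function $g(x,a,z,y)$ of a trial record, put $g^{\pi}(x,z,y)=\sum_a\pi_a(x)g(x,a,z,y)$ and
\begin{align}\label{L}
Lg(x,a,y)={}&\frac12\sum_z\int g(x,a,z,y')\,Q_z^*(dy'\mid x)\nonumber\\
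&+\frac1{2\pi^*_a(x)}\Big\{g^{\pi^*}(x,a,y)-\int g^{\pi^*}(x,a,y')\,Q_a^*(dy'\mid x)\Big\}.
\end{align}
For $g=2(c_0+c_1a)(2z-1)y$, this is the summand in the numerator of the estimator of Tao and Fu for $h(\pi)=c_0+c_1\pi$.

Let $T$ be an estimator based on $k$ records. For $t\in r\mathbb Z$, define the \emph{window function} $g_t$ as the probability that $|T-t|\le2r$, given the records, over the randomization in $T$ and a random ordering of the records. Each $g_t$ is symmetric, and $\sum_tg_t^2\le\sum_tg_t\le5$. If $\Pr(|T-\psi|\le r)\ge p$, then
\begin{equation}\label{window}
Eg_t\ge p\ \text{ for a $t$ nearest to }\psi,\qquad Eg_t\le1-p\ \text{ if }|t-\psi|>3r.
\end{equation}
Apply $L$ to each of the $k$ arguments of $g_t$, and let $U_t$ be the resulting $U$-statistic of the observational sample. Let $\hat\psi$ be the first $t$, in a fixed enumeration, with $U_t>1/2$, or zero if there is none.

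\begin{theorem}\label{product}
Let $\eta\le1/4$, let $T$ attain $k=\nt(r,\eta)<\infty$, and let $n\ge k$. For all $P\in\cP_\eta$ and all working models with $\beta\le\eta/(50k)$,
\[
\Pr\{|\hat\psi-\psi(P)|>3r\}\le \frac{Ck^2}{\eta^2n},
\]
where $C$ is an absolute constant.
\end{theorem}

\textbf{Remark.} Suppose parametric models are fitted on a separate sample, and one is correct and converges at the usual rate. Then $\beta=O_p(n^{-1/2})$. Letting $r\to0$ so slowly that $k=o(n^{1/2})$ gives a consistent estimator. Uniform double robustness thus implies double robustness in the customary sense.

\section{Weighted average treatment effect (WATE)}

In this section and the next, $\mathcal X$ is uncountable and $\mathcal Y=[0,1]$. Write $\tau=m_1-m_0$ and
\[
\tau_h=\frac{E[h\{\pi(X)\}\tau(X)]}{E[h\{\pi(X)\}]}.
\]
As in \cite{taofu}, a linear function may have an intercept.

\subsection{Target functions that allow double robustness}

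Let $\mu(P)$ be the vector of the five moments $E\{\pi(X)\}$ and $E\{\pi_a(X)m_z(X)\}$, $a,z\in\{0,1\}$. It carries the same information as the proportion treated and the four means $E\{Y(z)\mid A=a\}$ that define the ATT and ATC.

\begin{cor}\label{five}
\begin{enumerate}
\item Suppose $\psi$ depends on $P$ only through the joint law of $\{\pi(X),m_0(X),m_1(X)\}$. Then $\psi$ is uniformly doubly robust if and only if $\psi(P)=f\{\mu(P)\}$ for a function $f$ that is uniformly continuous on each $\mu(\cP_\eta)$.
\item Let the target function $h_G\ge0$ depend in any way on the law $G$ of $\pi(X)$, with $0<\int h_G\,dG<\infty$. If the resulting WATE is uniformly doubly robust, then $h_G$ is linear $G$-almost everywhere, for every $G$ with compact support in $(0,1)$.
\end{enumerate}
\end{cor}

For a fixed nonlinear $h$, the obstruction does not come from uniformity or from discrete covariates.

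\begin{prop}\label{pointwise}
Let $h$ be continuous, positive and not linear on $I=[\eta,1-\eta]$. Fix an atomless $F$ and an outcome law $Q$ for which $\tau(X)$ is not almost surely constant. Let $\hat\tau_n$ be any estimators, which may use $F$ and $Q$, and let $r_n\downarrow0$. The set of $\pi:\mathcal X\to I$ at which $\hat\tau_n-\tau_h=O_p(r_n)$ is meagre in the $L_1(F)$ metric. In particular, this rate fails at some fixed $\pi$.
\end{prop}

This is a slow-rate result of the kind found by Ritov and Bickel \cite{rb}. A rate must appear in it, since a universally consistent regression estimator of $\pi$ gives consistency without one.

\subsection{Estimation of the WATE with a general target function}

We next measure the cost of nonlinearity, in the framework of \cite{bkw}. Fix $\eta\in(0,1/4]$ and $\zeta\in(0,1/2]$. Let $h\ge0$ be continuous on $I=[\eta,1-\eta]$, and scale it to have maximum one. With all arguments in $I$, define
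\[
\omega_1(t)=\sup_{|u-v|\le t}|h(u)-h(v)|,\qquad
\omega_2(t)=\sup_{u,\ |s|\le t}|h(u+s)-2h(u)+h(u-s)|.
\]
Let $R_n(\epsilon,\delta)$ be the minimax root mean squared error for $\tau_h$. The maximum is over $P\in\cP_\eta$ with $E[h\{\pi(X)\}]\ge\zeta$, and over working models $\pi^*$ and $m_a^*$, with values in $I$ and $[0,1]$, such that
\[
\|\pi^*-\pi\|_{L_2(F)}\le\epsilon,\qquad \max_a\|m_a^*-m_a\|_{L_2(F)}\le\delta .
\]

\begin{theorem}\label{rate}
For all $n\ge1$ and $\epsilon,\delta\in[0,1]$,
\[
R_n(\epsilon,\delta)\asymp n^{-1/2}+\omega_1\{\min(\epsilon,n^{-1/2})\}+\delta\{\epsilon+\omega_1(\epsilon)\}+\omega_2(\epsilon).
\]
The implied constants depend only on $\eta$ and $\zeta$, and not on $h$.
\end{theorem}

The upper bound is attained by the estimator of Tao and Fu, applied to a linear approximation of $h$ at each $\pi^*(x)$. That approximation uses $\epsilon$. The last term is reduced neither by more data nor by a better outcome model. For $\epsilon>0$ it vanishes only if $h$ is linear.

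\section{Application}

Table \ref{tab} evaluates Theorem \ref{rate} for common targets, by substituting their moduli. The first row is known for the ATE and ATT \cite{jin}. The upper bound in the second row corresponds to the conditions in \cite{wang}, and Jin and Syrgkanis \cite{jin} prove lower bounds of the same form for a class of smooth functionals. Theorem \ref{rate} needs no differentiability. Since $\omega_2(\epsilon)\ge\epsilon^2\omega_2(1)/4$, it shows that $\epsilon=O(n^{-1/4})$ is necessary for a root-$n$ minimax rate for every nonlinear continuous $h$, even with a known outcome regression. For matching weights the requirement is $\epsilon=O(n^{-1/2})$, because propensity scores may accumulate at $1/2$.

\begin{table}[h]
\centering
\caption{Minimax rates given the errors of the two working models.}\label{tab}
\begin{tabular}{lll}
\toprule
Target & $h(u)$, up to scale & $R_n(\epsilon,\delta)$\\
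\midrule
ATE, ATT, ATC & $1,\ u,\ 1-u$ & $n^{-1/2}+\epsilon\delta$\\
Overlap, entropy & fixed, nonlinear, $C^2$ & $n^{-1/2}+\epsilon\delta+\epsilon^2$\\
Matching & $\min(u,1-u)$ & $n^{-1/2}+\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

Part 2 of Corollary \ref{five} rules out uniform double robustness for trimming at fixed thresholds or at percentiles of the propensity score. Part 1 reduces other questions to finding two laws with the same five moments. For example, take $\pi=m_0=1/2$, and compare $m_1=1/2$ with $m_1$ equally likely to be $0$ or $1$. This excludes the variance of the conditional effect and the value $E\max(m_0,m_1)$ of the unrestricted optimal rule. Comparing $\pi=1/2$ with $\pi$ equally likely to be $1/4$ or $3/4$, at $m_1=1$ and $m_0=0$, excludes every nontrivial incremental intervention \cite{kennedy}.

In the other direction, Theorem \ref{main} applies to estimands that are not everywhere pathwise differentiable. One is the Kolmogorov distance between the laws of $Y(1)$ and $Y(0)$ among the treated. Another is the best value in a countable class of treatment rules with finite Vapnik--Chervonenkis dimension. Both are trial estimable by the uniform law of large numbers, and so both are uniformly doubly robust.

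\section{Discussion}

We have shown that one correct model out of two provides the same estimands as a randomized trial that records the natural treatment. Whether an estimand is uniformly doubly robust can therefore be decided without deriving an influence function. Among target populations defined through the propensity score, the linear class of Tao and Fu cannot be enlarged.

The results have limits. First, the necessity part of Theorem \ref{main} uses uniformity over working models and covariate laws. It does not address a particular pair of parametric models or a restricted set of laws, although Proposition \ref{pointwise} does so for the WATE. Second, the general estimators establish existence, and are not designed for efficiency or fast computation. Third, we treat a single treatment decision, and leave the characterization for sequential treatments open.

\section*{Appendix}

\emph{Proof of Theorem \ref{main}, inequality \eqref{suff}.} Let $T$ be a trial estimator attaining $n=\nt(r,\eta)$, and let $J$ be a large absolute constant. From disjoint parts of the observational sample, build $J$ data sets of size $n$ of each of three kinds.
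\begin{itemize}
\item[(R)] Keep $(X,A)$, toss a fair coin $Z$, and draw the outcome from $Q_Z^*(\cdot\mid X)$.
\item[(I)] Retain each observation with probability $\eta/\pi_A^*(X)$. If it is retained, draw $A^*\sim\mathrm{Bernoulli}\{\pi^*(X)\}$ and form the trial record $(X,A^*,A,Y)$.
\item[(B)] Proceed as in (I), but redraw the outcome from $Q_A^*(\cdot\mid X)$.
\end{itemize}
The retention probability is at least $\eta$. By Markov's inequality, $Cn/\eta$ observations suffice with probability at least $0.99$. We may therefore analyze an unlimited stream of observations and add $0.01$ to the error probability.

Let $\hat\psi^R$ be the median of $T$ over the sets of kind (R). Let $T_j^I$ and $T_j^B$ be its values on the other sets, and let $f^I$ and $f^B$ be the proportions of these within $2r$ of $\hat\psi^R$. Return the median of the $T_j^I$ if $f^B-f^I>1/3$, and return $\hat\psi^R$ otherwise. By Hoeffding's inequality, we can choose $J$ so that each event called likely below has probability at least $0.99$.

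Records of kind (R) always have law $W_{P'}$, where $P'=(F,\pi,Q^*)\in\cP_\eta$. Hence $|\hat\psi^R-\psi(P')|\le r$ is likely.

If $Q^*=Q$, then $P'=P$. Moreover, the $T_j^I$ and $T_j^B$ are independent, identically distributed and independent of $\hat\psi^R$. So it is likely that $\hat\psi^R$ is returned.

If $\pi^*=\pi$, records of kinds (I) and (B) have laws $W_P$ and $W_{P'}$. It is likely that at least $90\%$ of the $T_j^I$ are within $r$ of $\psi(P)$, and likely that at least $90\%$ of the $T_j^B$ are within $r$ of $\psi(P')$. Then $f^B\ge0.9$, and the median of the $T_j^I$ has error at most $r$. If $\hat\psi^R$ is returned, then $f^I\ge0.9-1/3>0.1$. Some $T_j^I$ is then within $2r$ of $\hat\psi^R$ and within $r$ of $\psi(P)$, so the error is at most $3r$. $\Box$

\medskip
\emph{Proof of Theorem \ref{main}, inequality \eqref{nec}.} Let $\hat\psi(\,\cdot\,;\pi^*,Q^*)$ attain $n=\nd(r,\eta)$, and let $P\in\cP_{2\eta}$. Put
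\[
s(x)=\frac{\pi(x)-\eta}{1-2\eta}\in[\eta,1-\eta],\qquad N=32n^2 .
\]
We first use a modified trial with $N$ records $(X_i,S_i,Z_i,Y_i)$, in which $S_i\sim\mathrm{Bernoulli}\{s(X_i)\}$ takes the place of $A_i$. Generate the outcomes as $Y_i=Y_i(Z_i)$, where $Y_i(z)\sim Q_z(\cdot\mid X_i)$ independently of $(S_i,Z_i)$ given $X_i$.

\emph{Step 1: an artificial population.} Put $p_i=\eta+(1-2\eta)S_i$, so that $E(p_i\mid X_i)=\pi(X_i)$. Given $\mathcal D=(X_i,S_i)_{i\le N}$, let $\tilde P$ be the following law. Choose $i$ uniformly, set $X=X_i$, draw $A\sim\mathrm{Bernoulli}(p_i)$, and draw $Y\sim Q_A(\cdot\mid X)$. Its outcome law is $Q$. Its propensity score $\tilde\pi(x)$ is the average of the $p_i$ with $X_i=x$, which we extend by $1/2$ elsewhere. Thus $\tilde P\in\cP_\eta$, and $\tilde\pi$ is a known function of $\mathcal D$.

Draw $\tilde A_i\sim\mathrm{Bernoulli}(p_i)$ independently, and put $O_i=\{X_i,\tilde A_i,Y_i(\tilde A_i)\}$. Let $\mathbf O$ be an ordered random sample of $n$ of the $O_i$, without replacement. It has two properties.
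\begin{itemize}
\item[(a)] Unconditionally, $\mathbf O$ has law $P^n$, because the $O_i$ are independent with law $P$.
\item[(b)] Given $\mathcal D$, the law of $\mathbf O$ is at most $2\tilde P^n$. Indeed, it is the law of $n$ draws from $\tilde P$ conditioned on distinct indices, and that event has probability at least $1-n^2/(2N)\ge1/2$.
\end{itemize}

\emph{Step 2: using both models.} Fix any outcome law $Q^\circ$, and put
\[
T_1=\hat\psi(\mathbf O;1/2,Q),\qquad T_2=\hat\psi(\mathbf O;\tilde\pi,Q^\circ).
\]
The outcome model in $T_1$ is correct for $P$. By (a), $|T_1-\psi(P)|\le r$ except with probability $0.05$. The outcome model in $T_1$ and the propensity score in $T_2$ are both correct for $\tilde P$. By (b), given $\mathcal D$, each of $T_1$ and $T_2$ is within $r$ of $\psi(\tilde P)$ except with probability $0.1$. Hence $\Pr(|T_1-T_2|>2r)\le0.2$, and
\[
\Pr\{|T_2-\psi(P)|\le3r\}\ge0.75 .
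\]

The outcome $Y_i(\tilde A_i)$ is observed when $Z_i=\tilde A_i$. These events are independent fair coins, independent of $\mathcal D$ and of all the $O_i$. If at least $n$ of them occur, we can therefore obtain $\mathbf O$ by sampling among those indices. Fewer than $n$ occur with probability at most $e^{-N/8}<0.05$, and we then return zero. This defines an estimator $T$ for the modified trial, not depending on $P$, with $\Pr\{|T-\psi(P)|\le3r\}\ge0.7$.

\emph{Step 3: replacing $S$ by $A$.} Put $w_a=(a-\eta)/(1-2\eta)$ and
\[
Kg(x,a,z,y)=(1-w_a)g(x,0,z,y)+w_ag(x,1,z,y).
\]
The operator $K$ maps functions of a modified record to functions of an actual trial record. It satisfies $K1=1$, and it preserves expectations because $E(w_A\mid X,Z,Y)=s(X)$. Since $w_a^2+(1-w_a)^2\le3$ and $\eta\le s\le1-\eta$, we also have $E(Kg)^2\le(3/\eta)Eg^2$.

Let $g$ be a bounded symmetric function of $N$ modified records, with degenerate Hoeffding components $g^{(j)}$ \cite{hoeffding}. Then $\var g=\sum_{j\ge1}\binom Nj\|g^{(j)}\|_2^2$. By the first two properties of $K$, the function $K^{\otimes N}g$ has mean $Eg$ and Hoeffding components $K^{\otimes j}g^{(j)}$. Its $U$-statistic on $M\ge3N/\eta$ actual records thus has variance
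\[
\sum_{j\ge1}\binom Nj^2\binom Mj^{-1}\|K^{\otimes j}g^{(j)}\|_2^2
\le\sum_{j\ge1}\Big(\frac{3N}{\eta M}\Big)^j\binom Nj\|g^{(j)}\|_2^2
\le\frac{3N}{\eta M}\var g .
\]
Apply this to the window functions $g_t$ of $T$, with $3r$ in place of $r$ and $M=\lceil7500N/\eta\rceil$. The resulting statistics satisfy $\sum_t\var U_t\le1/500$. By Chebyshev's inequality, $|U_t-Eg_t|<0.2$ for all $t$ with probability at least $0.95$. By \eqref{window} with $p=0.7$, some $t$ then has $U_t>1/2$, and every such $t$ is within $9r$ of $\psi(P)$. Returning the first such $t$ proves \eqref{nec}. $\Box$

\medskip
\emph{Proof of Proposition \ref{sharp}.} We use codes with large dual distance, as in lower bounds for property testing \cite{bhr}. A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. For large $d$, a union bound over a random subspace therefore gives a linear code $\mathcal C\subset\{0,1\}^d$ of dimension $\lfloor d/2\rfloor$ whose distance and dual distance exceed $d/10$. By the same count, some word $v$ is farther than $d/10$ from $\mathcal C$.

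For a word $w$, let $P_w$ have uniform $X$ and $\pi(x)=m_0(x)=m_1(x)=1/4+w_x/2$. Put $\|P\|^2=d\sum_{x,a,y}P(x,a,y)^2$. Every cell probability of $P_w$ is at least $1/(16d)$. So there is an absolute $c>0$ such that $\pi(x)$ and $m_1(x)$ both round to $w_x$ whenever the four cells of $P$ at $x$ are within $c/d$ of those of $P_w$. For a large absolute $\kappa$, the inequality $\|P-P_w\|<1/\kappa$ ensures this for all but fewer than $d/20$ values of $x$. Define
\[
\psi(P)=\max_{w\in\mathcal C}(1-\kappa\|P-P_w\|)_+ .
\]

Then $\psi(P_w)=1$ for $w\in\mathcal C$, and $\psi(P_w)=0$ for $w\in v+\mathcal C$. By the dual distance, a random word from either set is uniform on any set of at most $d/10$ coordinates. A trial with at most $d/10$ patients has the same law under the two mixtures, which proves the first claim.

Given working models, round $\pi^*$ and $m_1^*$, and decode each to a nearest codeword. If one model is correct and $\psi(P)>0$, one of these two codewords attains the maximum in $\psi$. It therefore suffices to estimate $(1-\kappa\rho)_+$, where $\rho=\|P-P_w\|$ and $w$ is given. Let $e_i$ be the indicator vector of the cell of observation $i$. Let $U$ be the average of $d\sum_{x,a,y}(e_i-P_w)(e_j-P_w)$ over $i\ne j$. Then $EU=\rho^2$. Since $\|P\|\le1+\rho$ and each cell probability is at most $\|P\|/\sqrt d$,
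\[
\var U\le\frac{4\sqrt d\,\rho^2(1+\rho)}{n}+\frac{2d(1+\rho)^2}{n(n-1)} .
\]
Thus $|U-\rho^2|/(1+\rho)^2\to0$ in probability, uniformly, as $n/\sqrt d\to\infty$. It follows that $(1-\kappa\sqrt{U_+})_+$ has error at most $r$ with probability $0.99$ once $n\ge C_r\sqrt d$. $\Box$

\medskip
\emph{Proof of Theorem \ref{product}.} For each observation, \eqref{L} integrates $g$ against a signed measure of total mass at most $1+1/\eta\le2/\eta$. Let $\nu$ be the expectation of this measure. Conditioning on $X$ gives
\[
\int g\,d(\nu-W_P)=\frac12\sum_zE\int\Big(\frac{\pi_z}{\pi_z^*}g^{\pi^*}-g^\pi\Big)(X,z,y)\,(Q_z-Q_z^*)(dy\mid X).
\]
For $|g|\le1$, the integrand is at most $(2+1/\eta)|\pi-\pi^*|$ in absolute value. Hence $\|\nu-W_P\|_{\mathrm{TV}}\le2\beta/\eta$, and
\[
\|\nu^k-W_P^k\|_{\mathrm{TV}}\le(1+2\beta/\eta)^k-1\le e^{0.04}-1<0.05 .
\]
Since $EU_t=\int g_t\,d\nu^k$, \eqref{window} gives $EU_t\ge0.9$ for some $t$, and $EU_t\le0.1$ whenever $|t-\psi(P)|>3r$.

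Consider two terms of $U_t$ that share $j\ge1$ observations. Their covariance is at most the second moment of the conditional mean of a term given those observations. By Minkowski's inequality and $\sum_tg_t^2\le5$, the sum of these covariances over $t$ is at most $5(2/\eta)^{2j}\|\nu\|_{\mathrm{TV}}^{2(k-j)}\le6(2/\eta)^{2j}$. Two random subsets of size $k$ share $j$ elements with probability at most $(k^2/n)^j/j!$. Therefore
\[
\sum_t\var U_t\le6\big[\exp\{4k^2/(\eta^2n)\}-1\big].
\]
Chebyshev's inequality proves the theorem when $k^2\le\eta^2n$. Otherwise the bound is trivial. $\Box$

\medskip
\emph{Scrambling.} The next proofs use a standard mixture argument, in the spirit of \cite{ritov}. An uncountable $\mathcal X$ is Borel isomorphic to any interval. Let $X$ be uniform on $[0,1)$, write $\phi=(\pi,m_0,m_1)$, and let $Y$ be binary. For independent uniform variables $V_0,\dots,V_{d-1}$, replace $\phi(x)$ by
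\[
\phi\{(dx+V_{\lfloor dx\rfloor})\bmod1\}.
\]
This leaves the law of $\phi(X)$ unchanged for every $V$. Points in distinct intervals $[j/d,(j+1)/d)$ receive independent values of $\phi$. So, after averaging over $V$, a sample of size $n$ is within $n^2/d$ in total variation of an independent sample in which $X$ is independent of the other variables, and these keep their joint marginal law. This holds for both observational and trial data.

\medskip
\emph{Proof of Corollary \ref{five}.} For part 1, suppose $\psi$ is uniformly doubly robust. By Theorem \ref{main}, some trial estimator $T$ on $n$ patients satisfies \eqref{acc} on $\cP_\eta$. Given $P\in\cP_\eta$, represent its law of $(\pi,m_0,m_1)$ with uniform $X$ and binary $Y$, scramble, and let $d\to\infty$. In the limiting law $\Lambda_P$, the covariate is independent of $(A,Z,Y)$, and the cell probabilities of $(A,Z,Y)$ are linear functions of $\mu(P)$. Under $\Lambda_P^n$, we have $|T-\psi(P)|\le r$ with probability at least $0.95$.

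If $P'\in\cP_\eta$ and $|\mu(P)-\mu(P')|\le c/n$ for a small absolute $c$, the corresponding events for $P$ and $P'$ must intersect. Thus $|\psi(P)-\psi(P')|\le2r$. As $r$ and $\eta$ are arbitrary, $\psi=f(\mu)$ with $f$ as stated. Conversely, estimate $\mu$ by sample means in the trial, move to the nearest point of a fine finite net of $\mu(\cP_\eta)$, and apply $f$. This shows that $f(\mu)$ is trial estimable, and Theorem \ref{main} applies.

For part 2, fix $F$ and $\pi$. Take $m_0=1/2$ and $m_1=1/2+q$, where $|q|\le1/2$ and $Eq=E(\pi q)=0$. The five moments do not depend on $q$, so part 1 gives $E\{h_G(\pi)q\}=0$. On bounded functions, the functional $q\mapsto E\{h_G(\pi)q\}$ thus vanishes on the common kernel of $q\mapsto Eq$ and $q\mapsto E(\pi q)$. It is therefore a linear combination of these two. $\Box$

\medskip
\emph{Proof of Proposition \ref{pointwise}.} The measurable functions $\pi:\mathcal X\to I$ form a complete metric space under $L_1(F)$. The set in question is contained in the union over $j$ of
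\[
\mathcal E_j=\{\pi:\ {\Pr}_\pi(|\hat\tau_n-\tau_h|>jr_n)\le1/4\text{ for all }n\ge j\}.
\]
Both $\tau_h$ and the law of the sample, in total variation, are continuous in $\pi$. So $\mathcal E_j$ is closed, and it suffices to show that it contains no ball.

Suppose it contains a ball with center $\pi^\circ$, at which $\tau_h=\theta^\circ$. Since $\tau$ is not constant, there are $\gamma>0$ and a set $B$ with $F(B)>0$ on which $\tau-\theta^\circ$ has one sign and absolute value above $\gamma$. Shrink $B$ until every modification of $\pi^\circ$ on $B$ stays in the ball and changes $\tau_h$ by less than $\gamma/2$. Choose $u,s$ with $\Delta=h(u+s)-2h(u)+h(u-s)\ne0$. Let $\pi'$ equal $u$ on $B$ and $\pi^\circ$ elsewhere, and let $\theta'$ be its WATE.

Split $B$ into $d$ sets of equal probability, and replace $u$ by $u\pm s$ on these sets, with independent random signs. For the resulting $\pi''$, as $d\to\infty$,
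\[
E\{h(\pi'')(\tau-\theta')\}=\int_B\{h(\pi'')-h(u)\}(\tau-\theta')\,dF\to\frac\Delta2\int_B(\tau-\theta')\,dF\ne0
\]
in probability. With probability tending to one, its WATE therefore differs from $\theta'$ by at least a constant $c>0$. Fix $n\ge j$ with $2jr_n<c$. The event $|\hat\tau_n-\theta'|\le jr_n$ has probability at least $3/4$ under $\pi'$, and at most $1/4+o(1)$ under the mixture over $\pi''$. But these two laws agree unless two observations fall in the same one of the $d$ sets, which has probability at most $n^2/d$. This is a contradiction. Baire's theorem gives the last assertion. $\Box$

\medskip
\emph{Proof of Theorem \ref{rate}.} Constants depend only on $\eta$ and $\zeta$. We use $\omega_2\le2\omega_1$ and $\omega_1(\lambda t)\le(1+\lambda)\omega_1(t)$.

\emph{Upper bound.} Suppose first that $\epsilon\ge n^{-1/2}$. By the equivalence of $\omega_2$ and the $K$-functional \cite[Chapter 6, Theorem 2.4]{dl}, there is a function $g$ on $I$ with a Lipschitz derivative such that
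\[
\|h-g\|_\infty+\epsilon^2\|g''\|_\infty\lesssim\omega_2(\epsilon).
\]
A difference quotient with step $\epsilon/4$ gives
\[
b:=\|g'\|_\infty\lesssim\omega_1(\epsilon)/\epsilon\le2n^{1/2}\omega_1(n^{-1/2}).
\]
Put $\ell(x,u)=g\{\pi^*(x)\}+g'\{\pi^*(x)\}\{u-\pi^*(x)\}$. By Taylor's theorem, $E|\ell(X,\pi)-h(\pi)|\lesssim\omega_2(\epsilon)$. If instead $\epsilon<n^{-1/2}$, put $\ell(x,u)=h\{\pi^*(x)\}$ and $b=0$. Then $E|\ell(X,\pi)-h(\pi)|\le2\omega_1(\epsilon)$.

Let $\hat D$ be the sample mean of $\ell(X,A)$, and let $\hat N$ be the sample mean of
\[
\ell(X,A)(m_1^*-m_0^*)+\ell(X,\pi^*)\Big\{\frac{A(Y-m_1^*)}{\pi^*}-\frac{(1-A)(Y-m_0^*)}{1-\pi^*}\Big\}.
\]
Both have standard deviation at most a constant times $(1+b)n^{-1/2}$. We have $E\hat D=E\ell(X,\pi)$ and
\[
E\hat N-E\{\ell(X,\pi)\tau\}=\sum_a(2a-1)E\Big[\Big\{\ell(X,\pi^*)\frac{\pi_a}{\pi_a^*}-\ell(X,\pi)\Big\}(m_a-m_a^*)\Big].
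\]
By the Cauchy--Schwarz inequality, this is bounded in absolute value by a constant times $(1+b)\epsilon\delta\lesssim\delta\{\epsilon+\omega_1(\epsilon)\}$. Finally, since $|\tau_h|\le1$ and $Eh(\pi)\ge\zeta$,
\[
\Big|\frac{\hat N}{\max(\hat D,\zeta)}-\tau_h\Big|\le\frac{|\hat N-E\{h(\pi)\tau\}|+|\hat D-Eh(\pi)|}{\zeta}.
\]
Combining these bounds proves the upper bound.

\emph{Lower bound.} We bound $R_n$ below by each term separately. Let $Y$ be binary and $X$ uniform on $[0,2)$. On the reference set $[1,2)$, take $\pi=u_0$ with $h(u_0)=1$, a constant effect $t$, and correct working models. This ensures $Eh(\pi)\ge1/2\ge\zeta$. With $E_0$ denoting the average over $[0,1)$,
\begin{equation}\label{ratio}
\tau_h-t=\frac{E_0\{h(\pi)(\tau-t)\}}{1+E_0h(\pi)} .
\end{equation}
The specifications below refer to $[0,1)$, where $\pi^*=u$ is constant. Let $\sigma(x)=\pm1$ on the two halves of this interval, and let $0\le s\le\epsilon$ with $u\pm s\in I$.

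For the term $\omega_2$, take $t=0$, $m_1=m_1^*=1$ and $m_0=m_0^*=0$. Compare $\pi=u$ with $\pi=u+s\sigma$. After scrambling the second law on $[0,1)$, the two samples are indistinguishable as $d\to\infty$. By \eqref{ratio}, the WATEs differ by at least $|h(u+s)-2h(u)+h(u-s)|/8$. So $R_n\gtrsim\omega_2(\epsilon)$.

For the product term, take $m_0^*=m_1^*=1/2$, choose an arm $a$, and let $m_{1-a}=1/2$. Put $t=s\delta/(2u)$ if $a=1$, and $t=s\delta/\{2(1-u)\}$ if $a=0$. Compare
\[
(\pi,m_a)=\{u,\ 1/2+(2a-1)t\}\quad\text{with}\quad(\pi,m_a)=(u+s\sigma,\ 1/2+\delta\sigma/2).
\]
Both laws satisfy the error bounds, because $t\le\delta/2$. They have the same marginal law of $(A,Y)$ on $[0,1)$, so scrambling again makes them indistinguishable. The first has $\tau_h=t$. For the second, with $h_\pm=h(u\pm s)$, the numerator in \eqref{ratio} is
\[
\frac\delta4\Big\{h_+-h_--\frac su(h_++h_-)\Big\}\ \text{ if }a=1,\qquad
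-\frac\delta4\Big\{h_+-h_-+\frac s{1-u}(h_++h_-)\Big\}\ \text{ if }a=0 .
\]
For one of the arms, its absolute value is at least $\delta\{|h_+-h_-|+s(h_++h_-)\}/4$. Choosing $u\pm s$ to attain $\omega_1(\epsilon)$ gives $R_n\gtrsim\delta\omega_1(\epsilon)$. Choosing $s=\epsilon/8$, with one of $u\pm s$ equal to $u_0$, gives $R_n\gtrsim\epsilon\delta$.

For the first two terms, return to $t=0$, $m_1=m_1^*=1$ and $m_0=m_0^*=0$. Compare $\pi=u$ with $\pi=v$, where $|u-v|\le\min(\epsilon,n^{-1/2})$. The WATEs differ by at least $|h(u)-h(v)|/4$. Next take $\pi=\pi^*=u_0$, and change the probability of $[0,1)$ from $1/2$ to $1/2+n^{-1/2}/4$. The WATE changes by $n^{-1/2}/4$. In both comparisons the Kullback--Leibler divergence between the samples is bounded by a constant, and Le Cam's two-point inequality completes the proof. $\Box$

\end{document}
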